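# Computational Differential Privacy with a Single Simulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mironov, Pandey, Reingold, and Vadhan [1] proved that a mechanism that looks differentially private to efficient adversaries (IND-CDP) has a truly private simulator on each *pair* of adjacent databases. We show that one simulator can serve *all* databases, and we determine what this costs. Suppose that an $\epsilon$-IND-CDP mechanism has $m$-bit outputs and security $s$, and let $q=2+m/\ln s$. Then it has a simulator that is $(\eta,O(q\epsilon^2/\eta))$-differentially private for all $0<\eta\le q$, up to negligible terms. The bound depends on neither the number of records nor the size of the universe. It follows from a dense model theorem for families of distributions indexed by an arbitrary graph.

Over a universe $U$ of polynomial size we also obtain a simulator with pure privacy $\epsilon+\ln|U|+2$. Finally, we show that black-box arguments cannot improve the first trade-off, or the term $\ln|U|$, by more than constant factors.

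## 1 Introduction

A curator who protects a database by cryptographic means can promise privacy only against adversaries of bounded running time. Most of what is known about differential privacy [2], including its limitations, concerns unbounded adversaries. To carry this knowledge over, one would like to replace the curator's mechanism by a statistically private one that no efficient observer can tell apart from it.

Mironov et al. [1] formalized both sides of this question. A mechanism is IND-CDP if the inequality defining differential privacy holds, up to a negligible term, for efficient tests. It is SIM-CDP if it is indistinguishable from a differentially private mechanism, called its simulator. Their main theorem extends the Dense Model Theorem [3–5]. It shows that for $\epsilon=O(\log\kappa)$, where $\kappa$ is the security parameter, IND-CDP is equivalent to a weak form of SIM-CDP, called SIM$_{\forall\exists}$-CDP, in which the simulator is chosen after a pair of adjacent databases. They left open whether one simulator can serve all pairs; see also [6, Open Problem 10.8].

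**Pairwise and global simulators.** The closest later work is negative. Under strong cryptographic assumptions, Ghazi et al. [7] construct an IND-CDP mechanism with constant $\epsilon$, over a universe of size $n$, that has no $(O(1),n^{-27})$-private simulator. Groce et al. [8] and Bun et al. [9] convert computational into statistical privacy for restricted tasks, such as those with low-dimensional outputs. Their conversions preserve utility rather than the adversary's view. The pairwise theorem has been examined for non-negligible $\delta$ [10], and model theorems for one or two distributions have been refined through multicalibration [11–13]; in particular, [12] studies a computational Hellinger distance. For general mechanisms, the only earlier route to a global simulator that we know compares every database with a fixed one, which multiplies $\epsilon$ by the number of records.

We give two constructions of a global simulator (Figure 1). Both have negligible simulation error against all polynomial-size circuits.

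- Over a universe $U$ of polynomial size, $\epsilon$-IND-CDP implies $(\epsilon+\ln|U|+2)$-SIM-CDP (Theorem 1). For such universes, $O(\log\kappa)$-IND-CDP and $O(\log\kappa)$-SIM-CDP are therefore the same class. The proof is elementary.
- Over any universe, a mechanism with $m$-bit outputs and security $s$ has one simulator that is $(\eta,\delta)$-private for every $0\le\eta\le q=2+m/\ln s$, where, up to negligible terms,
$$\delta=O\big(\min\{\epsilon\sqrt q,\ q\epsilon^2/\eta\}\big).$$
This is our main result (Theorem 3). For example, $m=\kappa$ and $\epsilon=\kappa^{-2}$ give a $(\kappa^{-1},O(\kappa^{-2}))$-private simulator, however many records there are.

$$(\epsilon+\ln|U|+2)\text{-SIM-CDP}\ \xleftarrow{\ \text{Theorem 1}\ }\ \epsilon\text{-IND-CDP}\ \xrightarrow{\ \text{Theorem 3}\ }\ \big(\eta,O(q\epsilon^2/\eta)\big)\text{-SIM-CDP}$$

**Fig. 1.** Simulators for all databases. The left arrow assumes $|U|\le\mathrm{poly}(\kappa)$.

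The argument of [1] builds one model after another, and the complexity of the tests grows at each step. It therefore cannot reach exponentially many databases. We instead apply duality to all databases at once. If no simulator exists, the dual solution defines a random walk on databases and a potential that obeys a Hardy-type inequality. Such inequalities classically yield positive supersolutions (see [14]), which the Feynman–Kac formula expresses as averages over walks. Our main step is an $L_q$ estimate showing that a small sample of walks suffices. Ratios of the sampled averages are efficient tests, and they violate IND-CDP through a variational expression of Donsker–Varadhan type [15].

**Simulators vs separations.** Some loss in the parameters is to be expected, in view of [7]. Section 4 shows that our trade-off is optimal up to constant factors for black-box proofs, and relative to an oracle. In particular, no relativizing proof can make $\delta$ negligible, even when $\epsilon$ is an arbitrarily small inverse polynomial in $m$. We do not claim a matching lower bound for circuits without an oracle. The example builds on an idea of [7], in which randomized response [16] hides a second test from nonadaptive queries.

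## 2 Definitions

**Mechanism $f$.** Databases are finite subsets of a universe $U$, which may be infinite and may depend on $\kappa$. We call $D$ and $D'$ adjacent when $|D\Delta D'|\le1$. A mechanism $F$ is $(\eta,\delta)$-DP if $\Pr[F(D)\in S]\le e^\eta\Pr[F(D')\in S]+\delta$ for all adjacent $D,D'$ and all sets $S$. In an ensemble $\{f_\kappa\}$ the outputs have $m\le\mathrm{poly}(\kappa)$ bits. As in [1], neither mechanisms nor simulators have to be efficient. We often omit $\kappa$.

**Tests.** For a measure $X$ and a function $g$ on a finite set $\mathcal R$, write $X(g)=\sum_yX(y)g(y)$. A *test* is a predicate on $\mathcal R$. Let $\mathcal A$ be a class of tests, and let $X,Y$ be distributions.

- $X$ is *$e^\epsilon$-dense* in $Y$ if $X\le e^\epsilon Y$ pointwise.
- $X$ is *$(e^\epsilon,\delta)$-pseudodense* in $Y$ for $\mathcal A$ if $X(A)\le e^\epsilon Y(A)+\delta$ for all $A\in\mathcal A$.
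- $X$ and $Y$ are *$\delta$-indistinguishable* for $\mathcal A$ if $|X(A)-Y(A)|\le\delta$ for all $A\in\mathcal A$.

The word *mutually* means that a relation holds in both directions. The class $\mathcal C_k(\mathcal A)$ consists of the tests obtained by applying a Boolean circuit of size at most $k$ to at most $k$ members of $\mathcal A$. The set $\mathcal A^\pm$ consists of the functions $\pm A$ for $A\in\mathcal A\cup\{1\}$.

We use the definitions of [1] in the equivalent form given in Section 3.2 of that paper.

**Definition 1 (IND-CDP privacy).** *An ensemble $\{f_\kappa\}$ is $\epsilon$-IND-CDP with security $s$, for an integer function $s=\kappa^{\omega(1)}$, if for all large $\kappa$ and all adjacent $D,D'$ of size at most $s$, the distribution $f_\kappa(D)$ is $(e^\epsilon,1/s)$-pseudodense in $f_\kappa(D')$ for circuits of size $s$.*

**Definition 2 (SIM-CDP privacy).** *An ensemble $\{F_\kappa\}$ is a simulator for $\{f_\kappa\}$ if there is $s'=\kappa^{\omega(1)}$ such that, for all large $\kappa$ and all $|D|\le s'$, the distributions $f_\kappa(D)$ and $F_\kappa(D)$ are $1/s'$-indistinguishable for circuits of size $s'$. The ensemble $\{f_\kappa\}$ is $(\eta,\delta)$-SIM-CDP if it has an $(\eta,\delta)$-DP simulator. The case $\delta=0$ is $\eta$-SIM-CDP.*

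Our bounds depend on the output length only through the following quantity, known as maximal leakage [17].

**Definition 3 (Leakage).** *The leakage of a family $(X_v)_{v\in V}$ of distributions on $\mathcal R$ is $\Lambda=\ln\sum_y\sup_vX_v(y)$. The leakage of a mechanism $f$ is that of the family $(f(D))_D$.*

Clearly $\Lambda\le\min\{\ln|\mathcal R|,\ln|V|\}$, so a mechanism has $\Lambda\le\min\{m,|U|\}$.

**Interactive case.** For protocols, [1, Definition 6] applies these notions to the view of each efficient adversary. That view is a mechanism, so Theorems 1 and 3 apply to it as well.

## 3 From IND-CDP to a single simulator

We treat small universes first (Section 3.1), and then the general case (Section 3.2). Both proofs use two standard facts.

**Fact 1 ([18]).** *Let $g_1,\dots,g_N$ be real convex functions on a nonempty convex set. Either they are all negative at some point, or there is a nonzero vector $\lambda\ge0$ such that $\sum_i\lambda_ig_i\ge0$ everywhere.*

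**Fact 2.** *Every convex combination of members of $\mathcal A^\pm$ is within $\beta$, at all points of $\mathcal R$, of an average of $\lceil2\ln(4|\mathcal R|)/\beta^2\rceil$ members of $\mathcal A^\pm$.*

Fact 2 follows by sampling, Hoeffding's inequality, and a union bound over $\mathcal R$.

### 3.1 Small universes and pure simulators

**Theorem 1.** *If $|U|\le\mathrm{poly}(\kappa)$, then every $\epsilon$-IND-CDP ensemble is $(\epsilon+\ln|U|+2)$-SIM-CDP.*

We need a variant of [1, Theorem 2] in which both hypotheses are computational and $Y$ stays fixed. The extremal distribution in its proof is the one used there.

**Lemma 1.** *Let $X,Y$ be mutually $(e^t,\delta)$-pseudodense for $\mathcal C_k(\mathcal A)$, where $0<\delta<1/2$ and $k=(\ln(4|\mathcal R|)/\delta)^{O(1)}$ is large enough. Then some distribution $M$ is mutually $e^t$-dense with $Y$ and $5\delta$-indistinguishable from $X$ for $\mathcal A$.*

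*Proof.* Otherwise Fact 1 gives a convex combination $g$ of $\mathcal A^\pm$ such that $X(g)-M(g)\ge5\delta$ for every distribution $M$ with $e^{-t}Y\le M\le e^tY$. Let $\tilde g$ approximate $g$ as in Fact 2, with $\beta=\delta$. Build $M$ by starting from $e^{-t}Y$ and raising points to $e^tY$, in decreasing order of $\tilde g$, until the mass is $1$.

For each test $B=[\tilde g>c]$, either $M(B)=e^tY(B)$ or $M(1-B)=e^{-t}Y(1-B)$. In both cases pseudodensity gives $X(B)\le M(B)+\delta$. Integrating over $c\in[-1,1]$ gives $X(\tilde g)-M(\tilde g)\le2\delta$. Hence $X(g)-M(g)\le4\delta$, a contradiction. □

*Proof of Theorem 1.* Let $u=|U|$, and choose $\rho\in(0,1/2]$ so that $t=u\rho(e^\epsilon-1)\le1$. Let $Z$ contain each element of $U$ independently with probability $\rho$, and put $N(D)=f(D\Delta Z)$. This mechanism post-processes randomized response, so it is $(\ln\frac{1-\rho}\rho,0)$-DP.

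Let $A$ be a circuit of size $s$. For fixed $Z$, applying Definition 1 a total of $|Z|$ times gives
$$f(D\Delta Z)(A)\le e^{\epsilon|Z|}\big(f(D)(A)+u/s\big),$$
and the same holds with $D$ and $D\Delta Z$ exchanged. Moreover $\mathbb E\,e^{\epsilon|Z|}\le e^t$, and $\mathbb E\,e^{-\epsilon|Z|}\ge e^{-\epsilon u\rho}\ge e^{-t}$. Thus $f(D)$ and $N(D)$ are mutually $(e^t,eu/s)$-pseudodense for circuits of size $s$.

Apply Lemma 1 to each $D$ separately, with $\delta=s^{-c}$ and with $\mathcal A$ the circuits of size $s^c$, for a small constant $c>0$. We get a simulator $F$ such that $F(D)$ is mutually $e^t$-dense with $N(D)$. It is $(\ln\frac{1-\rho}\rho+2t,0)$-DP. Finally take $\rho=1/(2+u(e^\epsilon-1))$, so that $(1-\rho)/\rho\le ue^\epsilon$. □

### 3.2 Dense models on graphs and the general simulator

For $q\ge2$ and $a,b\ge0$ define
$$h_q(a,b)=(a^{1/q}-b^{1/q})(a^{1-1/q}-b^{1-1/q}),\qquad H_q(X,Y)=\sum_yh_q(X(y),Y(y)).$$
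Up to normalization, $H_2$ is the squared Hellinger distance. Since $h_q$ is $a+b$ minus two weighted geometric means, it is convex and homogeneous of degree one, and hence subadditive. Also $0\le h_q(a,b)\le\max\{a,b\}$.

**Theorem 2.** *Let $G=(V,E)$ be any graph, and let $(X_v)_{v\in V}$ be distributions on a finite set $\mathcal R$ with leakage at most $\Lambda$. Let $q\ge2$, and let $1/\alpha\ge20$ be an integer. Suppose that for every edge $\{v,w\}$, the distributions $X_v,X_w$ are mutually $(e^\epsilon,\delta)$-pseudodense for $\mathcal C_k(\mathcal A)$, where*
$$k=\big(e^{\Lambda/q}\ln(4|\mathcal R|)/\alpha\big)^{C_0}$$
*and $C_0$ is an absolute constant. Then there are distributions $(F_v)_{v\in V}$ such that*

1. *$F_v$ and $X_v$ are $3\alpha$-indistinguishable for $\mathcal A$, for every $v$;*
2. *$H_q(F_v,F_w)\le2\epsilon^2+4\delta+40\alpha$ for every edge $\{v,w\}$.*

*Proof.* The conclusions are closed conditions on a compact product of simplices, and each involves at most two vertices. We may therefore assume that $V$ is finite.

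Put $K=2\epsilon^2+4\delta+38\alpha$. It suffices to find nonnegative measures $M_v$ with
$$H_q(M_v,M_w)<K\quad(\{v,w\}\in E),\qquad X_v(g)-M_v(g)<\alpha\quad(v\in V,\ g\in\mathcal A^\pm).\tag{1}$$
Indeed, each $M_v$ then has mass within $\alpha$ of $1$. Complete $M_v/(1+\alpha)$ to a distribution $F_v$ by adding mass at most $2\alpha$ at a fixed point of $\mathcal R$. This changes the value of each test by at most $2\alpha$. By subadditivity it increases $H_q$ by at most $2\alpha$.

Suppose, then, that (1) has no solution.

**The dual walk.** Fact 1 gives weights $\lambda_{vw},\lambda_{v,g}\ge0$, not all zero, such that for all nonnegative measures $M_v$,
$$\sum_{\{v,w\}\in E}\lambda_{vw}\big(H_q(M_v,M_w)-K\big)+\sum_{v,g}\lambda_{v,g}\big(X_v(g)-M_v(g)-\alpha\big)\ge0.\tag{2}$$
Let $\mu_v=\sum_w\lambda_{vw}+\alpha\sum_g\lambda_{v,g}$. Discard the vertices with $\mu_v=0$, and scale the weights so that $\mu$ is a distribution. Let $\lambda_E\le1/2$ be the total weight of the edges.

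Define a Markov chain by $P(v,w)=\lambda_{vw}/\mu_v$ for $w\ne v$, with the remaining probability on $P(v,v)$. It is reversible, with stationary distribution $\mu$. Define the *potential*
$$T_v(y)=\frac1{\mu_v}\sum_g\lambda_{v,g}\,g(y).$$
Throughout the proof, $(v,w,y)$ is drawn by taking $v\sim\mu$, and then independently $w\sim P(v,\cdot)$ and $y\sim X_v$.

Setting all $M_v=0$ in (2) gives
$$\mathbb E\,T_v(y)\ \ge\ K\lambda_E+(1-2\lambda_E)\ \ge\ 2\lambda_E(\epsilon^2+2\delta)+19\alpha.\tag{3}$$
Next fix $y$ and a function $a:V\to[0,\infty)$. Let $M_v$ be a mass $L\,a_v^q$ at $y$, and let $L\to\infty$ in (2). By homogeneity,
$$\sum_v\mu_vT_v(y)a_v^q\ \le\sum_{\{v,w\}\in E}\lambda_{vw}(a_v-a_w)(a_v^{q-1}-a_w^{q-1})=\sum_v\mu_va_v^{q-1}(a-Pa)_v.\tag{4}$$
Taking $a$ to be the indicator of a vertex shows that $T_v\le1$.

The function $\alpha T_v$ is a convex combination of $\mathcal A^\pm$, since any unused weight can be split between $1$ and $-1$. Let $\tilde g_v$ approximate it as in Fact 2 with $\beta=\alpha^2$, and put $\tilde T_v=\tilde g_v/\alpha-\alpha$. Then
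$$T_v-2\alpha\le\tilde T_v\le T_v,\qquad\tilde T_v\ge-1/\alpha-\alpha.$$
In particular, (4) holds for $\tilde T$.

**Averages over walks.** Start a walk at $v_0=v$. At each vertex, stop with probability $\alpha/(1+\alpha)$, and otherwise take a step of $P$. If the walk is $v_0,\dots,v_N$, put
$$W_v(y)=\prod_{j=0}^N\frac{1+\alpha}{1+\alpha-\tilde T_{v_j}(y)/2},\qquad\varphi_v(y)=\mathbb E\,W_v(y),\qquad\sigma_v(y)=\mathbb E\,W_v(y)^2,$$
where the expectations are over the walk. The law of the walk does not depend on $y$, so sampled walks can be hard-wired into a test. The next lemma controls how many are needed.

**Lemma 2.** *For every $y$ we have $\sum_v\mu_v\sigma_v(y)^q\le1$.*

*Proof.* Omit $y$. Since $(1-x/2)^2\ge1-x$, the square $W_v^2$ is at most $\prod_j\frac{1+\alpha}{1+\alpha-\tilde T_{v_j}}$. Let $\psi^{(i)}_v$ be the contribution to the expectation of this product from walks with at most $i$ vertices. These numbers are finite and nondecreasing in $i$. Conditioning on the first step gives, for $a=\psi^{(i+1)}$,
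$$(1+\alpha-\tilde T_v)a_v=\alpha+(P\psi^{(i)})_v\le\alpha+(Pa)_v.$$
Multiply by $\mu_va_v^{q-1}$, sum over $v$, and use (4). What remains is
$$\sum_v\mu_va_v^q\le\sum_v\mu_va_v^{q-1}\le\Big(\sum_v\mu_va_v^q\Big)^{1-1/q}.$$
Thus $\sum_v\mu_va_v^q\le1$. Let $i\to\infty$. □

In particular $\varphi$ is finite. Conditioning on the first step gives
$$(1+\alpha-\tilde T_v/2)\,\varphi_v=\alpha+(P\varphi)_v.$$
This implies both $\varphi_v\ge\alpha^2$ and $\tilde T_v/2\le\alpha+1-(P\varphi)_v/\varphi_v$. Writing $r_{vw}=\varphi_w/\varphi_v$, we obtain
$$\mathbb E\,T_v(y)\le4\alpha+2\,\mathbb E[1-r_{vw}(y)].\tag{5}$$

Both $v$ and $w$ have law $\mu$, and $X_v(y)\le\max_{v'}X_{v'}(y)$. So for $z$ equal to either $v$ or $w$, Lemma 2 gives
$$\mathbb E\,\sigma_z(y)^q\le\sum_y\max_{v'}X_{v'}(y)\sum_z\mu_z\sigma_z(y)^q\le e^\Lambda.$$
By Jensen's inequality,
$$\mathbb E\,\sigma_z(y)\le e^{\Lambda/q}.\tag{6}$$

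**Sampling the walks.** From each vertex $z$, sample $J=\lceil e^{\Lambda/q}\alpha^{-10}\rceil$ independent walks, and let $\hat\varphi_z(y)$ be the average of their weights $W_z(y)$. If these walks have more than $2J/\alpha^3$ vertices in total, set $\hat\varphi_z=1$ instead. By Markov's inequality, this happens with probability at most $\alpha^2$.

By Chebyshev's inequality, (6), and $\varphi_z\ge\alpha^2$, for $z$ equal to either $v$ or $w$,
$$\Pr\big[\,|\hat\varphi_z(y)-\varphi_z(y)|>\alpha^2\varphi_z(y)\,\big]\le\alpha^2+\frac{e^{\Lambda/q}}{J\alpha^8}\le2\alpha^2.$$
The probability is over $(v,w,y)$ and the walks.

Let $\hat r_{vw}$ be $\hat\varphi_w/\hat\varphi_v$ clipped to $[\alpha,1/\alpha]$. Then $\hat r_{wv}=1/\hat r_{vw}$ and $\hat r_{vv}=1$. When both estimates are accurate, their ratio is at most $(1+3\alpha^2)r_{vw}$, and so $\hat r_{vw}\le r_{vw}+3\alpha$. The remaining event has probability at most $4\alpha^2$, and on it $\hat r_{vw}\le1/\alpha$. Hence $\mathbb E\,\hat r_{vw}(y)\le\mathbb E\,r_{vw}(y)+7\alpha$. Fix walks for which this inequality holds. Then (5) yields
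$$\mathbb E\,T_v(y)\le18\alpha+2\sum_{\{v,w\}\in E}\lambda_{vw}\Big(X_v(1-\hat r_{vw})+X_w(1-1/\hat r_{vw})\Big).\tag{7}$$

Each $\hat r_{vw}$ depends on $k_1=O(e^{\Lambda/q}\alpha^{-17}\ln(4|\mathcal R|))$ tests from $\mathcal A$. It is computed from them by $O(k_1)$ arithmetic operations on rationals of $\mathrm{poly}(k_1)$ bits. A comparison of $\hat r_{vw}$ with a real number is either constant or equivalent to a comparison with one of the values of $\hat r_{vw}$. All such comparisons therefore lie in $\mathcal C_k(\mathcal A)$. We can now use pseudodensity.

**Lemma 3.** *Let $r:\mathcal R\to(0,\infty)$. If $X,Y$ are mutually $(e^\epsilon,\delta)$-pseudodense for all tests $[r\le t]$ and $[r\ge t]$, then $X(1-r)+Y(1-1/r)\le\epsilon^2+2\delta$.*

*Proof.* The points with $r<1$ contribute
$$\int_0^1\big(X([r\le t])-t^{-2}\,Y([r\le t])\big)\,dt.$$
For $t\le e^{-\epsilon/2}$ the integrand is at most $\delta$. The remaining interval has length at most $\epsilon/2$, and there the integrand is at most $1-e^{-\epsilon}+\delta\le\epsilon+\delta$. So the contribution is at most $\delta+\epsilon^2/2$. The points with $r>1$ are handled by exchanging $(X,r)$ with $(Y,1/r)$. □

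By (7) and Lemma 3, $\mathbb E\,T_v(y)\le18\alpha+2\lambda_E(\epsilon^2+2\delta)$. This contradicts (3) and proves Theorem 2. □

Neither the size nor the degree of $G$ enters Theorem 2. We may therefore apply it to the graph of all databases.

**Theorem 3.** *Let $\{f_\kappa\}$ be $\epsilon$-IND-CDP with security $s$ and leakage at most $\Lambda$; one may always take $\Lambda=m$. Put $q=2+\Lambda/\ln s$. There are a simulator $\{F_\kappa\}$ and a function $\bar\epsilon=\epsilon+\mathrm{negl}(\kappa)$ such that $F_\kappa$ is*
$$\big(0,\,O(\bar\epsilon\sqrt q)\big)\text{-DP}\qquad\text{and}\qquad\big(\eta,\,O(q\bar\epsilon^{\,2}/\eta)\big)\text{-DP for every }0<\eta\le q.$$
*The implied constants are absolute.*

*Proof.* We may assume that $\kappa$ is large, taking $F_\kappa$ constant otherwise. Definition 1 says nothing about databases larger than $s$, so we first fade the mechanism out. Let
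$$X_D=(1-\tau_D)f(D)+\tau_Df(\emptyset),\qquad\tau_D=\min\{1,|D|/s\}.$$
This family has leakage at most $\Lambda$. For adjacent $D,D'$ we have $|\tau_D-\tau_{D'}|\le1/s$, and $X_D=X_{D'}$ if either database is larger than $s$. Hence $X_D$ and $X_{D'}$ are always mutually $(e^\epsilon,2/s)$-pseudodense for circuits of size $s$.

Fix a small absolute constant $c>0$. Apply Theorem 2 with exponent $q'=q/c$, with $\alpha=1/\lceil s^c\rceil$, and with $\mathcal A$ the circuits of size $s^c$. Since $e^{\Lambda/q'}\le s^c$ and $m\le s^c$, the tests in $\mathcal C_k(\mathcal A)$ have size $s^{O(c)}\le s$, so the hypothesis holds. Let $F(D)$ be the resulting distributions. They are $(3\alpha+|D|/s)$-indistinguishable from $f(D)$ for $\mathcal A$, so $F$ is a simulator. On adjacent databases,
$$H_{q'}(F(D),F(D'))\le K:=2\epsilon^2+8/s+40\alpha.$$
Put $\bar\epsilon=\sqrt{K/2}$.

It remains to pass from $H_{q'}$ to differential privacy. Let $0<\eta\le q'$ and $a>e^\eta b$. Then
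$$h_{q'}(a,b)=a\big(1-(b/a)^{1/q'}\big)\big(1-(b/a)^{1-1/q'}\big)\ge a\big(1-e^{-\eta/q'}\big)\big(1-\sqrt{b/a}\big)\ge\frac\eta{4q'}(a-b).$$
Summing over the outputs at which $F(D)>e^\eta F(D')$ shows that $F$ is $(\eta,4q'K/\eta)$-DP.

An $(\eta,\delta)$-DP mechanism is $(0,\eta+\delta)$-DP. Taking $\eta=2\sqrt{q'K}$ therefore shows that $F$ is $(0,4\sqrt{q'K})$-DP. If this $\eta$ exceeds $q'$, the last claim is trivial. □

**Both guarantees at once.** Suppose that $|U|\le\mathrm{poly}(\kappa)$ and $\epsilon\le1$. The simulator $F$ of Theorem 3 is then itself $\epsilon$-IND-CDP. Apply the construction of Theorem 1 to it with $\rho=1/(2|U|)$, so that $t\le\epsilon$. The new simulator is $(\ln|U|+3,0)$-DP. It is also $(\eta+2\epsilon,e\delta)$-DP whenever $F$ is $(\eta,\delta)$-DP, because the map $D\mapsto D\Delta Z$ preserves adjacency. It thus satisfies Theorem 3 as well, with larger constants.

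## 4 Limits of simulation

The proofs above, like that of [1], use the tests only as black boxes. We show that the bounds are optimal for such proofs, first for a class of tests (Section 4.1) and then for oracle circuits (Section 4.2). The parameter $\ell$ plays the role of $\ln s$.

### 4.1 A mechanism that is hard to simulate

**Theorem 4.** *There are constants $c,C>0$ with the following property. Let $\ell\ge C$, $m\ge C\ell$, $q=m/\ell$, $e^{-\ell}\le\epsilon\le1$, and $0\le\eta\le cq$. There are a mechanism $f$ with at most $2^{m/3}$ outputs, databases $(D_x)_{x\in V}$, and tests $(A_x)_{x\in V}$ such that:*

*(a) for adjacent $D,D'$, the distribution $f(D)$ is $(e^\epsilon,e^{-\ell})$-pseudodense in $f(D')$ for all Boolean functions of at most $e^\ell$ of the tests;*

*(b) $f(D_x)(A_x)\ge0.9$ for all $x$;*

*(c) every $(\eta,\delta)$-DP mechanism $F$ with $F(D_x)(A_x)\ge1/2$ for all $x$ has*
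$$\delta=\Omega\big(\min\{1,\ \epsilon\sqrt q,\ q\epsilon^2/\eta\}\big).$$

We shorten the outputs by sampling, in the manner of Newman [19].

**Lemma 4.** *For $x$ in a finite set $V$, let $X_x$ be a distribution with density $g_x$ relative to a distribution $\nu$, and let $B_x$ be a test. Suppose that $X_x([g_x>e^\Gamma])\le\xi\le1/10$ for all $x$. Then there are a list of $N=\lceil e^{2\Gamma}\xi^{-2}\ln(4|V|^2)\rceil$ points and distributions $\hat X_x$ on the list such that $|\hat X_x(B_z)-X_x(B_z)|\le4\xi$ for all $x,z$. Moreover, $g_x\le e^\epsilon g_{x'}$ implies $\hat X_x\le(1+5\xi)e^\epsilon\hat X_{x'}$.*

*Proof.* Sample the points from $\nu$, and let $Y_x$ give each sampled point $\omega$ the mass $\min\{g_x(\omega),e^\Gamma\}/N$. By Hoeffding's inequality and a union bound, some sample satisfies $|Y_x(B)-X_x(B)|\le2\xi$ for all $x$ and all $B\in\{B_z\}\cup\{1\}$. Let $\hat X_x$ be $Y_x$ normalized. □

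*Proof of Theorem 4.* Take $c=1/6000$ and $C$ large. Increasing $\eta$ weakens the assumption in (c), so we may assume that $\eta\ge\epsilon\sqrt q$. Set
$$(p,Q)=\begin{cases}(32\eta,\ 4)&\text{if }\eta\le1/32,\\(1,\ \lceil32e^{2\eta}\rceil)&\text{otherwise,}\end{cases}\qquad t=\Big\lfloor\frac m{80p^2\ln Q}\Big\rfloor,\qquad\xi=e^{-3\ell}.$$
Using $\ln Q\le4+2\eta\le3cq$, we get
$$\frac{e^{2\eta}-1}Q\le\frac p{32},\qquad tp^2\ge24\ell\ge128,\qquad pt=\Omega(m/\eta),\qquad p\ge\min\{1,\eta\}\ge\epsilon.\tag{8}$$
Let $n$ be the least multiple of $t$ that is at least $6144\ell/\epsilon^2$, so that $n=O(m/\epsilon^2)$. Put $b=\sqrt{384\ell/n}\le\epsilon/4$.

Let $U=[n]\times[Q]$, $V=[Q]^n$, and $D_x=\{(i,x_i):i\in[n]\}$. The mechanism reads a database $D$ as the vector $x$ in which $x_i$ is the least $a$ with $(i,a)\in D$, or $1$ if there is none. Adjacent databases give vectors that differ in at most one coordinate. The output has two independent parts.

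**The private part.** Output independent signs $r_{i,a}\in\{\pm1\}$, with mean $b$ if $a=x_i$ and mean $0$ otherwise. Relative to the uniform distribution, the density is $g_x=\prod_i(1+br_{i,x_i})$. Changing one coordinate of $x$ changes it by a factor of at most $(1+b)/(1-b)\le e^\epsilon$.

Let $A'_z=[\sum_ir_{i,z_i}\ge7bn/8]$. Call $z$ *close* to $x$ if they agree in at least $3n/4$ coordinates. By Hoeffding's inequality, each of the following events has probability at most $\xi$:

- $A'_x=0$;
- $A'_z=1$, for a given $z$ that is not close to $x$;
- $\ln g_x>2b^2n=768\ell$.

**The revealing part.** Split $[n]$ into $t$ equal blocks. Independently for each block $j$, choose a uniform index $i_j$ in it. Let $a_j=x_{i_j}$ with probability $p$, and let $a_j$ be uniform in $[Q]$ otherwise. Output the pairs $(i_j,a_j)$. Define
$$S_z=\frac1t\sum_j\Big([a_j=z_{i_j}]-\frac1Q\Big),\qquad A''_z=[S_z\ge p/4].$$
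If $z$ is close to $x$, then $\mathbb E\,S_z\ge p/2$, so $\Pr[A''_z=0]\le e^{-tp^2/8}\le\xi$.

Relative to the uniform distribution, the density is $\prod_j(1-p+pQ[a_j=x_{i_j}])$. If $p=1$, it is at most $Q^t$. If $Q=4$, its logarithm is at most $4ptS_x$, which exceeds $4p^2t$ with probability at most $\xi$. In both cases the density exceeds $e^{m/20}$ with probability at most $\xi$.

Apply Lemma 4 to each part, and let $f$ output the two resulting samples. The natural logarithm of the number of outputs is at most $m/10+O(\ell+\ln m)\le(m/3)\ln2$. Put $A_z=A'_z\wedge A''_z$. Then $f(D_x)(A_x)\ge1-10\xi$, which proves (b).

**Proof of (a).** On any input $x$ and for any $z$, the event $A_z\ne A'_z$ requires both $A'_z=1$ and $A''_z=0$. Whether or not $z$ is close to $x$, one of these has probability at most $5\xi$. So replacing each $A_z$ by $A'_z$ changes a function of $e^\ell$ tests with probability at most $5e^\ell\xi$. The new function depends only on the private part, whose probabilities on adjacent inputs are within a factor $(1+5\xi)e^\epsilon$. The total additive error is $O(e^\ell\xi)\le e^{-\ell}$.

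**Proof of (c).** Choose $x$ uniformly, and let $(i_j,a_j)_j$ be the second part of the output of $F(D_x)$. Let $\theta(u)$ be $4u/p$ clipped to $[0,1]$. Since $u\,\theta(u)\ge0$ for all $u$, the assumption on $F$ gives $\mathbb E[S_x\theta(S_x)]\ge p/8$.

For $i$ in block $j=j(i)$, let $S^{(j)}_x$ be $S_x$ with its $j$th term deleted, and put $Y_i=[i_j=i]\,\theta(S_x^{(j)})$. Deleting a term changes $\theta(S_x)$ by at most $4/(pt)$. Therefore
$$\frac p8\le\frac4{pt}+\frac1t\sum_{i=1}^n\mathbb E\Big[Y_i\Big([a_{j(i)}=x_i]-\frac1Q\Big)\Big].\tag{9}$$

As a function of $x$ and the output, $Y_i\in[0,1]$ does not involve $x_i$. Let $\mathbb E_i$ denote expectation when $F$ is run on $D_x\setminus\{(i,x_i)\}$ instead. In that experiment $x_i$ is independent of the output and of the other coordinates. Using privacy twice,
$$\mathbb E\big[Y_i\,[a_{j(i)}=x_i]\big]\le\frac{e^\eta}Q\,\mathbb E_iY_i+\delta\le\frac{e^{2\eta}}Q\,\mathbb E\,Y_i+2\delta.$$
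Since $\sum_iY_i\le t$, inequalities (8) and (9) give $p/8\le p/32+p/32+2n\delta/t$. Hence
$$\delta\ge\frac{pt}{32n}=\Omega\big(\min\{p,\ pt\epsilon^2/\ell\}\big)=\Omega\big(\min\{1,\ \eta,\ q\epsilon^2/\eta\}\big).$$
As $\eta\ge\epsilon\sqrt q$, this proves (c). □

The same example applies to Theorem 1. Take $\epsilon=1$, a large $\eta$, and $m=\lceil\eta\ell/c\rceil$. Then $|U|=O(\ell e^{2\eta})$, and (c) gives $\delta=\Omega(1)$. A black-box simulator thus needs privacy loss at least $\frac12\ln(|U|/\ell)-O(1)$, even if a small constant $\delta$ is allowed.

### 4.2 Adaptive adversaries

The adversary in Theorem 4 chooses its tests in advance and cannot read the output directly. Random labels and passwords remove both restrictions.

**Theorem 5.** *Let $\ell,m,\epsilon,\eta$ be functions of $\kappa$ as in Theorem 4, with $\ell=\omega(\log\kappa)$ and with $m$ and $1/\epsilon$ polynomially bounded. Relative to some oracle, there is an $\epsilon$-IND-CDP ensemble with $m$-bit outputs and security $s=\lfloor e^{\ell/10}\rfloor$, all of whose $(\eta,\delta)$-DP simulators obey the bound in Theorem 4(c) for large $\kappa$.*

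*Proof.* Fix a large $\kappa$, and take the mechanism $f$ of Theorem 4, with range $\mathcal R$. We regard it as a function of $x\in V$. Note that $\ln|V|\le\mathrm{poly}(\kappa)=s^{o(1)}$.

Choose a uniformly random map $\pi:\{0,1\}^m\to\mathcal R$, and an independent uniform $m$-bit password for each $z\in V$. Given $z$, a candidate password, and $y\in\{0,1\}^m$, the oracle returns $A_z(\pi(y))$ if the password is correct, and $\perp$ otherwise. The choices for different $\kappa$ are independent, and we condition on all the others. The new mechanism $f'(x)$ outputs $y$ with probability proportional to
$$w_x(y)=2^{-m}|\mathcal R|\cdot f(x)(\pi(y)).$$
There are at most $2^{s^2}$ pairs $(B,x)$, where $B$ is an oracle circuit with $s$ wires. For $Z\subseteq V$, let $B_Z$ be $B$ with all queries about indices outside $Z$ answered by $\perp$.

**Labels.** Fix the passwords, a circuit $B$, a set $Z$ of size at most $2s^3$, and vectors $x,x'$ that come from adjacent databases. The function $B_Z$ is determined by the table of values $\tau(y)=(A_z(\pi(y)))_{z\in Z}$. Put $d(y)=w_x(y)-e^\epsilon w_{x'}(y)$ and $\bar d(y)=\mathbb E[d(y)\mid\tau(y)]$. Both have absolute value at most $e\,2^{-m}|\mathcal R|$.

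Apply Hoeffding's inequality first conditionally on $\tau$, and then to $\tau$. Except with probability $\exp(-\Omega(2^{m/3}/s^4))\le e^{-s^5}$,
$$\sum_yB_Z(y)d(y)\le\sum_y\max\{\bar d(y),0\}+s^{-2}\le\mathbb E\sum_y\max\{\bar d(y),0\}+2s^{-2}.$$
The last expectation is the maximum of $f(x)(\Phi)-e^\epsilon f(x')(\Phi)$ over Boolean functions $\Phi$ of $(A_z)_{z\in Z}$. By Theorem 4(a), it is at most $e^{-\ell}$.

With the same bound on the failure probability, $w_x$ has mass $1\pm s^{-2}$ and $f'(x)(A_x\circ\pi)\ge0.8$. There are at most $e^{s^4}$ choices of $(B,Z,x,x')$, so all these estimates hold together except with probability $2^{-s}$.

**Passwords.** Fix $\pi$ such that every $w_x$ has positive mass. Call $(B,x)$ *bad* if, for every $Z$ with $|Z|<s^3$, the circuit $B$ on input $y\sim f'(x)$ submits a correct password for an index outside $Z$ with probability greater than $s^{-2}$.

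For a bad pair, $2s^5$ independent runs of $B$ discover the passwords of $s^3$ distinct indices with probability at least $1/2$, by Markov's inequality. These runs make at most $T=2s^6$ queries. Over the choice of passwords, $T$ queries discover that many with probability at most $(T/(2^m-T))^{s^3}\le2^{-s^3}$. So a given pair is bad with probability at most $2^{1-s^3}$, and no pair is bad except with probability $2^{-s}$.

By the Borel–Cantelli lemma, some oracle satisfies both conclusions for all large $\kappa$. Given $B,x,x'$, let $Z$ be the union of the sets witnessing that $(B,x)$ and $(B,x')$ are not bad. Then $B\ne B_Z$ with probability at most $s^{-2}$ under each of $f'(x)$ and $f'(x')$. It follows that $f'(x)(B)\le e^\epsilon f'(x')(B)+O(s^{-2})$, so $f'$ is $\epsilon$-IND-CDP with security $s$.

Finally, $D_x$ has polynomial size, and $A_x\circ\pi$ is computed by a polynomial-size oracle circuit with $x$ and its password hard-wired. Every simulator $F$ therefore satisfies $F(D_x)(A_x\circ\pi)\ge1/2$ for all $x$, once $\kappa$ is large. Apply Theorem 4(c) to $\pi\circ F$. □

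The proof of Theorem 3 holds relative to every oracle. For the ensemble of Theorem 5 it gives a simulator with $\delta=O(\min\{1,\epsilon\sqrt q,q\epsilon^2/\eta\})$, where $q=m/\ell$. The upper and lower bounds thus agree up to a constant factor throughout the range $0\le\eta\le cq$.
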